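# Bootstrapping Confidence Ellipsoids: The Critical Radius of LinUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

LinUCB explores through a confidence ellipsoid. In dimension $d$, with unit noise and a polynomial horizon $T$, concentration inequalities prescribe a squared radius of about $d\log(T/d)$. The fixed-design quantile targeted by the bootstrap prescribes about $d$. We show that, for action sets chosen in advance, the right value is $d\log d$, and that this is a sharp threshold. Just above it, the regret is $O(d\sqrt{T\log T\log d})$. Below it, there are instances on which the regret is linear with probability tending to one. We then show how to run the bootstrap. For bounded noise, symmetric or not, the residual bootstrap with a second-order correction is valid at every sample size once its level is multiplied by roughly $d^{-d/2}$. The exponent $1/2$ cannot be reduced.

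## 1 Introduction

Linear bandits are the basic model for online decisions with features, and LinUCB (Dani et al., 2008; Abbasi-Yadkori et al., 2011) is their standard algorithm. Its exploration is controlled by one number, the radius of a confidence ellipsoid. A large radius wastes rounds on poor actions. A small one can discard the best action forever.

Hao et al. (2019) argued that radii derived from concentration inequalities are too large. Building on Arlot et al. (2010), they proposed a bootstrapped quantile plus a second-order correction, and justified it for multi-armed bandits with symmetric rewards. For linear bandits they reported large gains in simulations, but no guarantee. The obstacle is that resampling ignores the dependence of the design on the noise. This leaves a basic question: how much of the usual radius does LinUCB need?

In this paper, we answer this question, including the leading constant, for action sets that may change arbitrarily but do not react to the learner. With unit noise and $d^3\le T\le \exp(d^{o(1)})$, the critical radius is
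$$(1+o(1))\sqrt{d\log d}.$$
Thus the usual radius is too large, while no constant multiple of the fixed-design radius is enough. We also construct a bootstrapped radius that is valid in finite samples without symmetry. A coarse prior bound on the noise enters only through its correction term.

The upper bound compares LinUCB with a noiseless copy of itself. The two design matrices stay so close that the data carry an adaptivity cost of only about $\frac d2\log d$ nats. The lower bound shows that all of this cost can be incurred. A deterministic sequence of action sets makes LinUCB measure its own estimation errors, store the results as bits in its design matrix, and use those bits to run an adaptive experiment against itself.

Least squares can be badly biased under general adaptive designs (Lai and Wei, 1982), and the self-normalized bound cannot be improved in that generality (Lattimore, 2023). Those designs are not produced by LinUCB. Hamidi and Bayati (2020) stack biased blocks to create a bias of order $\sqrt d$ for Thompson sampling; we borrow their stacking and their final two-action trap. Iterated-logarithm error bounds appear in Lattimore and Szepesvári (2017) for a fixed finite action set, and in Fan et al. (2025) for LinUCB on the unit ball with a radius much larger than $d^{5/2}$. Ben Yahmed et al. (2026) show that any positive radius gives sublinear regret on a smooth, strongly convex action set. Bootstrap methods for linear bandits have been studied empirically (Sudarsanam and Ravindran, 2016) and as a source of randomized exploration (Wu et al., 2022). None of these works determines the radius that LinUCB needs.

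Section 2 gives the confidence bounds and the algorithm. Section 3 gives the regret bounds and the threshold. All proofs are in the supplement.

**Notations.** We write $\|x\|_A^2=x^\top Ax$, and $A\preceq B$ when $B-A$ is positive semidefinite. The letter $C$ denotes an absolute constant that may change between occurrences. Probability over resampling, given the data, is $\mathbb P_*$.

## 2 Bootstrapped LinUCB

**Problem setup.** Let $\mathcal D_1,\dots,\mathcal D_T$ be nonempty compact subsets of the unit ball of $\mathbb R^d$, with $T\ge d$. The sets are *oblivious*: they are fixed before play. Random sets independent of the noise are covered by conditioning. In round $t$ the learner chooses $x_t\in\mathcal D_t$ and observes
$$y_t=\langle x_t,\theta^*\rangle+\varepsilon_t,\qquad \|\theta^*\|_2\le S.$$
The action $x_t$ is measurable with respect to the past $\mathcal F_{t-1}$. The noise is $\sigma$-sub-Gaussian if $\mathbb E[e^{v\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2v^2/2}$ for all $v$. The regret is
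$$R_T=\sum_{t=1}^T\max_{x\in\mathcal D_t}\langle x-x_t,\theta^*\rangle .$$

**Upper confidence bound.** We use ridge parameter one throughout. Put
$$V_t=I+\sum_{s\le t}x_sx_s^\top,\qquad Z_t=\sum_{s\le t}x_s\varepsilon_s,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s .$$
Then
$$\hat\theta_t-\theta^*=V_t^{-1}(Z_t-\theta^*),\qquad \|\hat\theta_t-\theta^*\|_{V_t}\le\|Z_t\|_{V_t^{-1}}+S.\tag{1}$$
Given $\mathcal F_t$-measurable radii $\beta_t\ge0$, LinUCB plays
$$x_{t+1}\in\arg\max_{x\in\mathcal D_{t+1}}\Big\{\langle x,\hat\theta_t\rangle+\beta_t\|x\|_{V_t^{-1}}\Big\},\tag{2}$$
with ties broken arbitrarily.

### 2.1 Confidence Bound for Data Collected by LinUCB

Fix $\delta\in(0,1)$ and define
$$L=3+\log(T/\delta),\qquad \ell=\log\frac1\delta+\frac d2\log d+20\,d\log L .$$
Note that $21d\le\ell\le9dL$, and hence $\sqrt{2\ell}\le L^2\sqrt d$.

**Theorem 1 (Confidence bound).** *Suppose the noise is $\sigma$-sub-Gaussian, and let $r=\sigma\sqrt{2\ell}+S$. Run LinUCB with any radii satisfying $(1+L^{-2})r\le\beta_t\le L^2r$. With probability at least $1-\delta$,*
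$$\|\hat\theta_t-\theta^*\|_{V_t}\le r\qquad\text{for all }t\le T.$$

**Remark 1.** The self-normalized bound (Lemma 5) has $2\log(1/\delta)+d\log(1+T/d)$ in place of $2\ell$. Theorem 1 requires no curvature, diversity or finiteness of the action sets.

### 2.2 Second-order Correction

Now suppose that the noise is i.i.d. with mean zero, that $\varepsilon_t$ is independent of $\mathcal F_{t-1}$, and that $|\varepsilon_t|\le b$. The learner knows $b$, which may be very loose, but not the noise law.

We use the residual bootstrap (Freedman, 1981). After round $t$, clip the residuals $y_s-\langle x_s,\hat\theta_t\rangle$, $s\le t$, to $[-b,b]$, and then subtract their average. Draw $\varepsilon_1^*,\dots,\varepsilon_t^*$ from the resulting values with replacement. With $q_0=0$, the bootstrapped quantile is
$$q_t=\inf\Big\{q:\ \mathbb P_*\Big(\Big\|\sum_{s\le t}x_s\varepsilon_s^*\Big\|_{V_t^{-1}}>q\Big)\le\alpha\Big\},\qquad \alpha=\frac{e^{-\ell}}2=\frac{\delta}{2\,d^{d/2}L^{20d}}.\tag{3}$$
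From the preliminary bound $\varphi=S+2b\sqrt{dL}$, define the correction
$$c_t=\tau_t\sqrt{2\ell}+4b+S,\qquad \tau_t=\frac{4b}{\sqrt{\max\{16,\ \log(b\sqrt t/(4\varphi))\}}}.\tag{4}$$
Here $\tau_0=b$, and $b/\sqrt L\le\tau_t\le b$ for all $t\le T$.

**Theorem 2 (Non-asymptotic validity of the bootstrap).** *Run LinUCB with $\beta_t=q_t+2c_t$. With probability at least $1-\delta$,*
$$\|\hat\theta_t-\theta^*\|_{V_t}\le q_t+c_t\qquad\text{for all }t\le T.$$

**Remark 2.** Using the prior bound in Theorem 1 would give a radius of about $b\sqrt{2\ell}$. Once $t\ge(4\varphi/b)^4$, the first term of $c_t$ is smaller than this by a factor of order $\sqrt{\log t}$. The constants have not been optimized.

### 2.3 Main Algorithm: Bootstrapped LinUCB

> **Algorithm 1.** Input: $T,\delta,b,S$. For $t=0,\dots,T-1$:
> 1. Compute $V_t$, $\hat\theta_t$ and the clipped, centered residuals.
> 2. Compute $q_t$ by (3) and $c_t$ by (4).
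> 3. Play (2) with $\beta_t=q_t+2c_t$, and observe the reward.

The level $\alpha$ is too small for plain Monte Carlo. However, the proofs allow $q_t$ to be replaced by its upper bound $\hat\sigma_t(\sqrt d+\sqrt{2\ell+2})$, where $\hat\sigma_t\le b$ is the smallest sub-Gaussian constant of the resampling law.

## 3 Regret Analysis

### 3.1 Regret Bounds

**Theorem 3.** *Each of the following holds with probability at least $1-\delta$.*

*(a) In the setting of Theorem 1, $R_T\le2\max_t\beta_t\,\sqrt{2dT\log(1+T/d)}$.*

*(b) If in addition the action set is the same in every round and $\beta_t\equiv2r$, then*
$$R_T\le\min\big\{29\,r\sqrt{dT},\ 400\,d\,r^2/\Delta\big\},$$
*where $\Delta$ is the infimum of the positive sub-optimality gaps.*

*(c) In the setting of Theorem 2, let $\sigma$ be the unknown sub-Gaussian constant of the noise. If $T\ge(4\varphi/b)^4$, Algorithm 1 satisfies*
$$R_T\le C\Big(\sigma\sqrt\ell+b\sqrt{\ell/\log T}+b+S\Big)\sqrt{dT\log T}.$$

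For constant $\sigma,S,\delta$, the classical bound is $O(d\sqrt T\log T)$. With $\beta_t\equiv2r$, parts (a) and (b) are within a factor $O(\sqrt{\log(d\log T)})$ of the long-horizon lower bounds. These are $d\sqrt{T\log T}$ for changing sets (Li et al., 2019) and $d\sqrt T$ for a fixed set (Dani et al., 2008).

### 3.2 The Critical Radius

The next theorem shows that the term $\frac d2\log d$ in $\ell$ is necessary.

**Theorem 4 (Linear regret).** *Let the noise be i.i.d., symmetric and $1$-sub-Gaussian with variance one, for example standard Gaussian or Rademacher. There is an absolute constant $C$ with the following property. Consider two classes of radii:*

*(i) $\beta_t\ge\sqrt d/\log d$ for $t<d^2$, and $\beta_t^2\le d\log d-Cd\log\log d$ for $t\ge d^2$;*

*(ii) $\beta_t\le\sqrt d/\log d$ for $t\ge d^2$.*

*For each class and all large $d$, there are $\theta^*$ with $\|\theta^*\|_2\le1$ and an oblivious sequence of finite action sets on which LinUCB, with any radii in the class, satisfies*
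$$\mathbb P\big(R_T\ge(T-d^2)/2\ \text{ for all }T\ge d^2\big)=1-o(1)\qquad(d\to\infty).$$

Let $\mathcal R(d,T,\beta)$ be the supremum of $\mathbb ER_T$ for LinUCB with constant radius $\beta$ and standard Gaussian noise. The supremum is over oblivious action sets and $\|\theta^*\|_2\le1$.

**Theorem 5 (Sharp threshold).** *Let $d\to\infty$, with $T\ge d^3$ and $\log\log T=o(\log d)$. Fix $c>0$.*

- *If $c>1$ and $\beta^2=c\,d\log d$, then $\mathcal R(d,T,\beta)=O(d\sqrt{T\log T\log d})=o(T)$.*
- *If $c<1$ and $\beta^2\le c\,d\log d$, then $\mathcal R(d,T,\beta)\ge(\frac12-o(1))T$.*

*If $T$ is polynomial in $d$, the transition occurs within $\beta^2=d\log d\pm O(d\log\log d)$.*

**Remark 3 (The bootstrap level is sharp).** Take Rademacher noise, $b=S=1$, $T=d^3$ and $\delta=1/T$. Run Algorithm 1 with $\ell$ replaced by $c\,d\log d$, where $0<c<1/2$. The correction ensures $\beta_t\ge\sqrt d/\log d$ for large $d$. For $t\ge d^2$ we have $\tau_t=O(1/\sqrt{\log d})$, so Lemma 7 gives $\beta_t^2\le(2c+o(1))d\log d$. By Theorem 4(i), the regret is linear.

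## 4 Conclusion

For oblivious action sets, LinUCB needs a squared radius of $d\log d$, and the bootstrap is valid once its level pays the corresponding factor $d^{-d/2}$. Our lower bound uses changing action sets and ridge parameter one. It does not determine the critical radius for a single fixed action set or for a much larger ridge parameter.

---

# Supplement

Section A proves Theorem 4. Section B proves the other theorems, Section C proves the main lemmas, and Section D states the published results that we use.

## A Linear Regret

We first describe the idea. Consider actions $e+uw$, where $e$ is an intercept coordinate and $w$ is a slope coordinate. Suppose $u$ is raised whenever the past noise on $e$ was positive, and lowered otherwise. Regression to the mean then biases the slope downward. If $e$ is sampled about $n$ times, this adds about $\log n$ to the squared standardized error of the slope. We use almost $d$ intercepts, with $n$ almost $d$. Since the action sets cannot depend on the noise, LinUCB must make the adaptive choices itself.

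Steps One to Four treat class (i). Put
$$h=\lceil\log d\rceil,\qquad \rho=h^{-A},\qquad n=\rho^{40}d,\qquad J=h^6,$$
and let $H$ be the power of two with $J<H\le2J$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors $Ch^C$, with $C$ independent of $A$. We fix $A$ so large that one factor of $\rho$ dominates the hidden factors in each of the finitely many comparisons below, and then let $d\to\infty$.

We drop time indices. We call $\|x\|_{V^{-1}}$ the *width* of $x$, and $\langle x,\hat\theta\rangle$ its *estimate*.

**Step One: coordinates and memory.** Split the standard basis into three parts:

- two vectors $w$ and $o$;
- $\lfloor d/h^8\rfloor$ *workspaces*, each consisting of a vector $g$ and $J$ pairs $(f_j^+,f_j^-)$;
- the remaining $k\ge d(1-1/h)$ vectors, called *intercepts*.

Assign each intercept to a workspace, with at most $2h^8$ intercepts per workspace. Set $\theta^*=(w+o)/2$.

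No action will involve two intercepts. Call $V$ *clean* if its only nonzero off-diagonal entries are those between $w$ and the intercepts. For an intercept $e$, write
$$s=V_{ee},\qquad u=V_{ew}/s,\qquad m=Z_e/s .$$
Also put $W=V_{ww}-\sum_e su^2\ge1$ and $N=Z_w-\sum_e uZ_e$. When $V$ is clean, block inversion and (1) give
$$\begin{gathered}\|w\|_{V^{-1}}^2=\frac1W,\qquad \|e+u'w\|_{V^{-1}}^2=\frac1s+\frac{(u'-u)^2}W,\\ \hat\theta_w=\frac12+\frac{N-1/2}W,\qquad \langle e+uw,\hat\theta\rangle=m+\frac u2 .\end{gathered}\tag{5}$$

Consider a group of rounds whose actions, projected on $w$ and the intercepts, equal $a_t(e+(u+v)w)$, where $u$ is taken before the group. Put $\omega=\sum a_t^2$, $Y=\sum a_t\varepsilon_t$ and $\omega'=s\omega/(s+\omega)$. Direct substitution shows that the group has the effect
$$u\mapsto u+\frac{v\omega}{s+\omega},\qquad W\mapsto W+\omega'v^2,\qquad N\mapsto N+\omega'v\Big(\frac Y\omega-m\Big).\tag{6}$$

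A pair is *blank* if its two diagonal entries in $V$ are equal. Pair $j$ *stores* the bit $\xi_j\in\{\pm1\}$ if the entry of $f_j^{-\xi_j}$ exceeds that of $f_j^{\xi_j}$ by an amount $D_j\in[1/8,1/2]$. For a word $\xi'\in\{\pm1\}^j$ and signs $\chi_i$, let
$$F_\chi(\xi')=\sum_{i\le j}\chi_if_i^{\xi_i'} .$$
We write $F$ when all $\chi_i=1$. Suppose $V$ is clean, its workspace entries are $\tilde O(1)$, and the first $j$ pairs store $\xi$. Then
$$\|F_\chi(\xi)\|_{V^{-1}}^2-\|F_\chi(\xi')\|_{V^{-1}}^2=\tilde\Omega(1)\qquad\text{for all }\xi'\ne\xi.\tag{7}$$

**Step Two: the action sets.** The sets below are indexed by words $\xi'$ of the current length. The *intended* choice is always the stored word $\xi$.

*Sweep.* A sweep with vector $x(\cdot)$ and amplitude $a$ lasts $H$ rounds. Take a Hadamard matrix of order $H$ whose first column consists of ones, and delete that column. For each row $\chi$ in turn, offer
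$$\{x(\xi')+aF_\chi(\xi')\}_{\xi'} .$$
By orthogonality of the columns, the intended choices add exactly
$$H\,x(\xi)x(\xi)^\top+Ha^2\sum_{i\le j}f_i^{\xi_i}(f_i^{\xi_i})^\top$$
to $V$.

*Query.* A query with threshold $\mu$ appends one bit to the word. Put $z=e+uw$ and $p=z-2\mu\,o+\rho n^{-1/2}g$. Here $u$ is a function of the word, as explained below. In two consecutive rounds, offer
$$\big\{\nu\rho^5p(\xi')+\rho^4F(\xi')\big\}_{\xi',\,\nu=\pm1},\qquad \big\{\nu'\rho^5g-\rho^4F(\xi')+\tfrac12f_{j+1}^{-\nu'}\big\}_{\xi',\,\nu'=\pm1}.$$
The sign $\nu$ chosen in the first round is the *answer*. In the second round we intend $\nu'=\nu$, after which pair $j+1$ stores $\nu$.

The query then restores cleanliness. Expand the outer product of each of the two intended actions in the vectors
$$z,\ o,\ g,\ f_1^{\xi_1},\dots,f_j^{\xi_j},\ f_{j+1}^{-\nu}.$$
Each cross term has the form $\gamma(p_1p_2^\top+p_2p_1^\top)$. The number $|\gamma|\le\rho^4$ is deterministic, and $p_1,p_2,\operatorname{sign}\gamma$ are functions of the extended word. For each nonzero cross term, run a sweep on the extended word with amplitude $\rho$ and vector
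$$\sqrt{|\gamma|/H}\,\big(p_1-\operatorname{sign}(\gamma)\,p_2\big).$$
This cancels the cross term exactly. A query lasts $\tilde O(1)$ rounds. By (6) with $v=0$, it leaves $u$, $W$ and $N$ unchanged.

*Schedule.* First offer $\{o\}$ for $d$ rounds. Then process the intercepts one at a time, each in its workspace, as follows.

1. Offer $\{e\}$ for $\lceil\rho^{-3}\rceil$ rounds. Then offer $\{f_1^-/2\}$ once, which stores $\xi_1=1$.
2. While $s<n$, run a *stage*, with $s$ and $u$ taken at its start. Query each threshold $\mu=i/(h^2\sqrt s)$, for integers $|i|\le h^3$. Set
$$\hat m=\frac{\text{sum of these answers}}{2h^2\sqrt s},\qquad v=\frac{\hat m}{\sqrt d}.$$
Then run $\lceil4s/(Hh)\rceil$ *data sweeps* with vector $\frac12(e+(u+v)w)$ and amplitude $\rho/\sqrt s$.
3. For each used pair, offer $\{\sqrt{D_j}f_j^+,\sqrt{D_j}f_j^-\}$. The intended choice $\sqrt{D_j}f_j^{\xi_j}$ makes the pair blank again.

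Finally, offer $\{0\}$ through round $d^2$, and $\{0,w\}$ in every later round.

We check that this is a legitimate oblivious instance. In the intended run, the values of $s$ and $D_j$ after a given round do not depend on the noise. The values of $u$ and $v$ are functions of the stored word, through (6). We use these same functions for every word $\xi'$, so all the sets are deterministic.

Each stage multiplies $s$ by a factor in $[1+1/h,\,1+2/h]$. An intercept therefore uses $O(h^2)$ stages and fewer than $J$ bits. In particular, $|u|,|v|=\tilde O(d^{-1/2})$ for every word. Each $D_j$ starts at $1/4$ and changes by only $\tilde O(\rho^2)$ before it is erased. Each intercept adds at most one to any diagonal entry of its workspace, so these entries stay $\tilde O(1)$. All actions have norm at most one. The processing takes $d+O(kn)\le d^2$ rounds.

**Step Three: LinUCB makes the intended choices.** Apply a union bound to the noise, and Lemma 5 both in dimension $d$ and to each coordinate. With probability $1-o(1)$, up to round $d^2$,
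$$|\varepsilon_t|\le h,\qquad |Z_i|\le h\sqrt{V_{ii}}\ \text{ for every coordinate }i,\qquad \|Z\|_{V^{-1}}\le h\sqrt d .\tag{8}$$
We work on this event and argue by induction over the rounds.

At a clean time after the first $d$ rounds, (1), (5) and (8) give
$$|\hat\theta_w|=\tilde O(\sqrt d),\qquad \hat\theta_o=\tfrac12+\tilde O(d^{-1/2}),\qquad |\hat\theta_i|=\tilde O(1)\quad(i\ne w).$$
Every action offered during the processing has $\ell_1$-norm $\tilde O(1)$ and $w$-coefficient $\tilde O(d^{-1/2})$. Its estimate at a clean time is therefore $\tilde O(1)$.

Each query and each data sweep starts from a clean state $(V^\circ,\hat\theta^\circ)$ and lasts $\tilde O(1)$ rounds. During it,
$$\hat\theta-\hat\theta^\circ=V^{-1}\sum_tx_t\big(y_t-\langle x_t,\hat\theta^\circ\rangle\big),$$
where the sum is over its completed rounds. This vector has norm $\tilde O(1)$, so all estimates remain $\tilde O(1)$.

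Since $\beta_t\ge\sqrt d/h$, one action beats another whenever its width is larger by
$$\tilde\Omega\big(1/(\rho\sqrt d)\big).\tag{9}$$
Widths are at most one, so the same advantage in squared width also suffices. Write $\langle\cdot,\cdot\rangle_\circ$ and $\|\cdot\|_\circ$ for the inner product and norm given by $(V^\circ)^{-1}$. There are five cases.

*(a) Data sweeps.* Every offered action has $\|x\|_\circ^2=O(1/s)$. By the Woodbury identity, the earlier rounds of the sweep reduce its squared width by at most $\sum_t\langle x,x_t\rangle_\circ^2=\tilde O(s^{-2})$. By (5), the squared width of the action indexed by $\xi'$ is
$$\frac1{4V^\circ_{ee}}+\frac{\rho^2}s\|F_\chi(\xi')\|_\circ^2+\tilde O\Big(\frac1d+\frac1{s^2}\Big).$$
The error is $\tilde O(\rho^3/s)$, because $\rho^{-3}\le s<n$. By (7), the stored word leads by $\tilde\Omega(\rho^2/s)$ in squared width. Hence it leads by $\tilde\Omega(\rho^2/\sqrt s)$ in width, which exceeds (9).

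*(b) First round of a query.* The squared width is
$$\rho^{10}\|p(\xi')\|_\circ^2+\rho^8\|F(\xi')\|_\circ^2 .$$
The first term is $\tilde O(\rho^{10})$, so the stored word wins by (7). The width does not depend on $\nu$. Hence $\nu$ is the sign of
$$\langle p,\hat\theta\rangle=m+\frac u2-2\mu\hat\theta_o+\frac\rho{\sqrt n}\hat\theta_g=m-\mu+\tilde O(\rho/\sqrt s).\tag{10}$$
If this quantity is zero, either answer is allowed.

*(c) Second round of a query.* Let $\bar x$ be the action just played. The squared width of an offered action $x$ is
$$\|x\|_\circ^2-\frac{\langle x,\bar x\rangle_\circ^2}{1+\|\bar x\|_\circ^2}.$$
The first term does not depend on $\nu'$, because pair $j+1$ is blank. It favors the stored word by $\tilde\Omega(\rho^8)$, while the second term is $\tilde O(\rho^{16})$. Thus $\xi'=\xi$. For this word,
$$\langle x,\bar x\rangle_\circ=\nu\nu'\rho^{11}n^{-1/2}\|g\|_\circ^2-\rho^8\|F(\xi)\|_\circ^2 .$$
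The word is nonempty, so $\nu'=\nu$ leads in squared width by
$$\frac{4\rho^{19}n^{-1/2}\|g\|_\circ^2\|F(\xi)\|_\circ^2}{1+\|\bar x\|_\circ^2}=\tilde\Omega\Big(\frac1{\rho\sqrt d}\Big).$$
This meets (9).

*(d) Cleaning sweeps.* The matrix $V'=V^\circ+\frac14f_{j+1}^{-\nu}(f_{j+1}^{-\nu})^\top$ is clean and stores the extended word. Throughout these sweeps, $\|V-V'\|_{\rm op}=\tilde O(\rho^2)$. Since $V,V'\succeq I$, the same bound holds for the difference of the inverses. The sweep vectors have norm $\tilde O(\rho^2)$. The squared widths are therefore
$$\rho^2\|F_\chi(\xi')\|_{(V')^{-1}}^2+\tilde O(\rho^3),$$
and the stored word wins by (7).

*(e) Erasing.* The intended action leads by $\tilde\Omega(1)$ in squared width.

This completes the induction.

**Step Four: the bias.** The queries of one stage change $V_{ee}$ by $\tilde O(\rho^4)$ and $Z_e$ by $\tilde O(\rho^2)$. So (10) remains true with $m$ taken after these queries. From now on, $s$ and $m$ denote the values at that moment. By (8), $m$ lies within the range of the thresholds. Counting the positive answers gives
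$$|m|\le h/\sqrt s,\qquad |\hat m-m|=O\big(1/(h^2\sqrt s)\big).\tag{11}$$

Apply (6) to the data sweeps of each stage. The sum $\Theta=\sum\omega/(s+\omega)$ over the stages of one intercept is deterministic. Since $\omega/s\le2/h$, comparison with $\sum\log(1+\omega/s)$ gives
$$\Theta=\log(n\rho^3)+O(1)=\log d-43A\log h+O(1).$$
Summing over all intercepts and stages, define
$$\Lambda=\sum\omega'm^2=\sum\frac\omega{s+\omega}\cdot\frac{Z_e^2}s,\qquad M=\sum\frac{\omega'vY}\omega .$$

In any one round, all offered actions have the same absolute coefficient on the current intercept. The sign of the chosen coefficient is predictable, and the noise is symmetric. Hence, whatever LinUCB chooses, the processes $Z_e$ are distributed as independent weighted sums of the noise with deterministic weights. In particular, $\mathbb EZ_e^2=s-1$ and $\mathbb EZ_e^4\le Cs^2$. Thus $\mathbb E\Lambda=k\Theta+O(d)$ and $\operatorname{Var}\Lambda=O(dh^2)$.

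The sum $M$ is a martingale, because $v$ is determined by the answers before the data sweeps begin. Since $|\hat m|=O(h/\sqrt s)$ for all answers, $\mathbb EM^2\le\mathbb E\sum\omega'v^2=O(h^3)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\Lambda=d\log d-O(d\log\log d),\qquad |M|\le\sqrt d .$$

By (11), replacing $m^2$ in $\Lambda$ by $m\hat m$ or $\hat m^2$ changes it by $O(k\Theta/h)=O(d)$. Therefore (6) gives, at round $d^2$,
$$\sqrt d\,N=-\Lambda+O(d),\qquad dW=\Lambda+O(d).$$
By (5),
$$\sqrt W\,\hat\theta_w=-\frac{\Lambda+O(d)}{\sqrt{\Lambda+O(d)}}<-\sqrt{d\log d-Cd\log\log d}$$
for a large absolute constant $C$.

The index of $w$ is $\hat\theta_w+\beta_t/\sqrt W$, which is negative for radii in class (i). So LinUCB plays $0$. This changes neither $V$ nor $\hat\theta$, and it costs $1/2$ in every remaining round.

**Step Five: small radii.** For class (ii), take $\theta^*=w/2$ and $d-1$ intercepts. For each intercept, offer $\{e\}$ and then $\{\frac12(\nu e+w/\sqrt d)\}_{\nu=\pm1}$. End with $\{0\}$ and $\{0,w\}$ as before.

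The two actions have equal widths, so LinUCB chooses $\nu=\operatorname{sign}(m)$, where $m$ is half of the preceding noise variable. Apply (6) with $s=2$, $\omega=1/4$ and $v=\nu/\sqrt d$. Then $W$ increases by $2/(9d)$ and $N$ by $2(2\varepsilon_t-|m|)/(9\sqrt d)$.

Unit variance and a bounded fourth moment imply that $\mathbb E|m|$ is at least an absolute constant. By Chebyshev's inequality, $\sqrt W\hat\theta_w\le-\sqrt d/C$ with probability $1-o(1)$. The index of $w$ is again negative forever. $\blacksquare$

## B Proofs of Main Theorems

Fix a deterministic $B>0$, and put $\kappa=L^4$. Call a time $t$ *regular* if
$$\|\hat\theta_s-\theta^*\|_{V_s}+B/\kappa\le\beta_s\le B\qquad\text{for all }s<t.$$
Time $0$ is regular. Define a deterministic reference run by
$$x_t'\in\arg\max_{x\in\mathcal D_t}\big\{\langle x,\theta^*\rangle+B\|x\|_{U_{t-1}^{-1}}\big\},\qquad U_t=I+\sum_{s\le t}x_s'x_s'^\top .$$
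This is where obliviousness is used.

**Lemma 1 (Comparison with the reference run).** *At every regular time $t\le T$,*
$$\operatorname{tr}(U_t^{-1}V_t)\le18dL,\qquad \operatorname{tr}(V_t^{-1}U_t)\le18\kappa^2dL .$$

**Lemma 2 (Deviation bound).** *Let $\psi$ be twice continuously differentiable with $\psi''\le b^2$. Suppose $\mathbb E[e^{v\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\psi(v)}$ for all $v$ and $t$. With probability at least $1-\delta/3$, at every regular $t\le T$,*
$$G_t(\zeta):=\langle\zeta,Z_t\rangle-\sum_{s\le t}\psi(\langle x_s,\zeta\rangle)\le\ell\qquad\text{whenever }\|\zeta\|_{V_t}\le L^4\sqrt d/b .$$

**Lemma 3 (Cumulant comparison).** *Let $X,\hat X$ have mean zero, let each be supported in an interval of length $2b$, and let $\mathbb E|X-\hat X|\le\eta b$. Their cumulant generating functions satisfy*
$$|\psi(v)-\hat\psi(v)|\le\frac{8b^2v^2}{\max\{16,\log(1/\eta)\}}\qquad\text{for all }v.$$

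**Lemma 4 (Reverse Chernoff bound).** *Let $X$ be bounded, with cumulant generating function $\Psi$ satisfying $\Psi''\le b^2$. Suppose $\mathbb P(X>q)\le e^{-\ell}/2$. For every $\bar\lambda>0$ there is $\lambda\in(0,\bar\lambda]$ such that*
$$\frac{\ell+\Psi(\lambda)}\lambda\le q+4b+\frac\ell{\bar\lambda}.$$

### B.1 Proof of Theorem 1

Take $B=L^2r$, and work on the event of Lemma 2 with $\psi(v)=\sigma^2v^2/2$ and $b=\sigma$. Let $t$ be regular, and put $z=\|Z_t\|_{V_t^{-1}}$.

If $z>0$, choose $\zeta=\sqrt{2\ell}\,V_t^{-1}Z_t/(\sigma z)$. Its $V_t$-norm is $\sqrt{2\ell}/\sigma\le L^2\sqrt d/\sigma$. Lemma 2 gives $\sqrt{2\ell}\,z/\sigma-\ell\le\ell$, so $z\le\sigma\sqrt{2\ell}$.

By (1), $\|\hat\theta_t-\theta^*\|_{V_t}\le r$. Since $r+B/\kappa=(1+L^{-2})r\le\beta_t\le B$, time $t+1$ is regular too. The theorem follows by induction. $\blacksquare$

### B.2 Proof of Theorem 2

**Step One.** Let $\psi$ and $\hat\psi_t$ be the cumulant generating functions of the noise and of the resampling law. Both laws are supported in intervals of length $2b$, so both second derivatives are at most $b^2$.

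By Lemmas 5 and 8, with probability at least $1-2\delta/3$, the following hold for all $1\le t\le T$:

- $\|\hat\theta_t-\theta^*\|_{V_t}\le\varphi$;
- the empirical distribution function of $\varepsilon_1,\dots,\varepsilon_t$ is uniformly within $\sqrt{L/(2t)}$ of the true one.

The second fact puts the empirical law of the noise within $1$-Wasserstein distance $2b\sqrt{L/(2t)}\le\varphi/\sqrt t$ of the true law. By the first, the clipped residuals differ from the noise variables on average by at most
$$\frac1t\sum_{s\le t}|\langle x_s,\hat\theta_t-\theta^*\rangle|\le\frac\varphi{\sqrt t}.$$
Centering shifts them by at most $2\varphi/\sqrt t$. The total distance is thus at most $4\varphi/\sqrt t$, and Lemma 3 gives
$$|\psi(v)-\hat\psi_t(v)|\le\tau_t^2v^2/2\qquad\text{for all }v.\tag{12}$$

**Step Two.** Take $B=4(b\sqrt{2\ell}+4b+S)$. By Lemma 7, we always have $q_t\le b(\sqrt d+\sqrt{2\ell+2})\le2b\sqrt{2\ell}$. Hence $\beta_t\le B$. Also $c_t\ge B/(4\sqrt L)\ge B/\kappa$. Intersect the event of Step One with that of Lemma 2.

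**Step Three.** Let $t$ be regular, and suppose $z=\|Z_t\|_{V_t^{-1}}>0$. Put $\zeta_0=V_t^{-1}Z_t/z$ and $a_s=\langle x_s,\zeta_0\rangle$, so that $\sum a_s^2\le1$.

Given the data, $X=\sum a_s\varepsilon_s^*$ has cumulant generating function $\Psi(\lambda)=\sum\hat\psi_t(\lambda a_s)$, with $\Psi''\le b^2$. By the Cauchy–Schwarz inequality, $X\le\|\sum x_s\varepsilon_s^*\|_{V_t^{-1}}$. Hence $\mathbb P_*(X>q_t)\le e^{-\ell}/2$.

Set $\bar\lambda=\sqrt{2\ell}/\tau_t\le L^4\sqrt d/b$, and take $\lambda$ from Lemma 4. Lemma 2 at $\lambda\zeta_0$, together with (12), gives
$$z\le\frac{\ell+\Psi(\lambda)}\lambda+\frac{\tau_t^2\lambda}2\le q_t+4b+\frac\ell{\bar\lambda}+\frac{\tau_t^2\bar\lambda}2=q_t+4b+\tau_t\sqrt{2\ell}.$$
The same bound is trivial if $z=0$. By (1), $\|\hat\theta_t-\theta^*\|_{V_t}\le q_t+c_t$. By Step Two, time $t+1$ is regular. Induction completes the proof. $\blacksquare$

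### B.3 Proof of Theorem 3

Write $a_t=\|x_t\|_{V_{t-1}^{-1}}$. On the event of Theorem 1 or 2, the index of every action is at least its mean reward. The regret in round $t$ is therefore at most $2\beta_{t-1}a_t$. By Lemma 6,
$$R_T\le2\Big(2d\log(1+T/d)\sum_{t<T}\beta_t^2\Big)^{1/2}.\tag{13}$$
This proves (a).

For (b), the regret $\Delta_t$ in round $t$ is at most $3ra_t$. The action $x_t$ is also available in every round $s$, so
$$\langle x_t,\theta^*\rangle+r\|x_t\|_{V_{s-1}^{-1}}\le\langle x_s,\theta^*\rangle+3ra_s .$$
Hence $\|x_t\|_{V_{s-1}^{-1}}\le3(a_s+a_t)$.

Suppose $n$ rounds have $a_t\in(\epsilon,2\epsilon]$, and let $s$ be the first of them. Apply Lemma 6 to these rounds alone, starting from $V_{s-1}$. Omitting the other rounds only increases the norms, so
$$n\epsilon^2\le2d\log(1+144\,n\epsilon^2/d).$$
This forces $n\le16d/\epsilon^2$. Summing over dyadic ranges gives
$$\#\{t:\Delta_t>\epsilon\}\le200\,dr^2/\epsilon^2\qquad\text{for all }\epsilon>0 .$$
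The regret is the integral of this count over $\epsilon$. The count is at most $T$, which gives the first bound in (b). It is constant on $(0,\Delta)$, which gives the second.

For (c), inequality (12) shows that the resampling law is $(\sigma+\tau_t)$-sub-Gaussian. Lemma 7 gives $q_t\le2(\sigma+\tau_t)\sqrt{2\ell}$. For $t\ge T^{3/4}$ we have $b\sqrt t/(4\varphi)\ge T^{1/8}$, so $\tau_t^2\le128b^2/\log T$. For smaller $t$ we use $\tau_t\le b$. Thus $\sum_{t<T}\tau_t^2\le Cb^2T/\log T$, and (13) proves (c). $\blacksquare$

### B.4 Proof of Theorem 5

Take $\sigma=S=1$ and $\delta=1/T$. Then
$$(1+L^{-2})^2r^2=d\log d+O(d\log L+\log T)=(1+o(1))\,d\log d .$$
For $c>1$ and large $d$, Theorem 3(a) applies. Its failure event contributes at most $2T\delta=2$ to the expected regret.

For $c<1$ and large $d$, a constant radius with $\beta^2\le c\,d\log d$ belongs to one of the two classes in Theorem 4. Since $d^2=o(T)$, the lower bound follows.

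For polynomial $T$, the remainder terms in both directions are $O(d\log\log d)$. $\blacksquare$

## C Proofs of Main Lemmas

### C.1 Proof of Lemma 1

Fix $s\le t$, and write $x,x',V,U$ for $x_s,x_s',V_{s-1},U_{s-1}$. Both actions belong to $\mathcal D_s$. Regularity and the two selection rules give
$$\langle x',\theta^*\rangle+\frac B\kappa\|x'\|_{V^{-1}}\le\langle x,\theta^*\rangle+2B\|x\|_{V^{-1}},$$
$$\langle x,\theta^*\rangle+B\|x\|_{U^{-1}}\le\langle x',\theta^*\rangle+B\|x'\|_{U^{-1}} .$$
When we add these, the mean rewards cancel:
$$\kappa^{-1}\|x'\|_{V^{-1}}+\|x\|_{U^{-1}}\le2\|x\|_{V^{-1}}+\|x'\|_{U^{-1}} .$$
Put $\Gamma=2d\log(1+T/d)$. By Lemma 6 and Minkowski's inequality, the squares of the right side sum to at most $9\Gamma$. Since $U_t\succeq U_{s-1}$,
$$\operatorname{tr}(U_t^{-1}V_t)\le d+\sum_{s\le t}\|x_s\|_{U_{s-1}^{-1}}^2\le d+9\Gamma\le18dL .$$
In the same way, $\operatorname{tr}(V_t^{-1}U_t)\le d+9\kappa^2\Gamma\le18\kappa^2dL$. $\blacksquare$

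### C.2 Proof of Lemma 2

We use the method of mixtures, as in Abbasi-Yadkori et al. (2011), with mixing measures fitted to the reference run.

Group the times $0,\dots,T$ into epochs according to $\lfloor\log_2\det U_t\rfloor$. There are at most $2dL$ epochs, and they are deterministic. If $U$ is the first reference matrix of an epoch, then $U\preceq U_t\preceq2U$ throughout that epoch. At its regular times, Lemma 1 and the arithmetic–geometric mean inequality give
$$U\preceq18\kappa^2dL\,V_t,\qquad \det V_t\le(36L)^d\det U .\tag{14}$$

For this epoch, define the deterministic ellipsoid
$$K=\big\{\zeta:\ \|\zeta\|_U\le\kappa\sqrt{18dL}\,(L^4+1)\sqrt d/b\big\}.$$
The average $M_t$ of $e^{G_t}$ over $K$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta/3$, the mixtures of all epochs stay below $6dL/\delta$ at all times.

Let $t$ be a regular time in the epoch, and let $\zeta$ be as in the statement. Put $E=\{\zeta':\|\zeta'\|_{V_t}\le\sqrt d/b\}$. By (14), $\zeta+E\subset K$ and
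$$\frac{\operatorname{vol}K}{\operatorname{vol}E}\le\Big(\kappa\sqrt{18dL}\,(L^4+1)\sqrt{36L}\Big)^d\le\big(\sqrt d\,L^{13}\big)^d .$$
For $\zeta'\in E$, the bound $\psi''\le b^2$ gives
$$G_t(\zeta+\zeta')\ge G_t(\zeta)+\langle\nabla G_t(\zeta),\zeta'\rangle-d/2 .$$
The linear term averages to zero over $E$. By Jensen's inequality, $M_t\ge e^{G_t(\zeta)-d/2}\operatorname{vol}E/\operatorname{vol}K$. Hence
$$G_t(\zeta)\le\log\frac{6dL}\delta+\frac d2+\frac d2\log d+13\,d\log L\le\ell .\qquad\blacksquare$$

### C.3 Proof of Lemma 3

By Jensen's inequality and Hoeffding's lemma, both functions lie in $[0,b^2v^2/2]$. This settles the case $l:=\log(1/\eta)\le16$.

Now let $l>16$. Both variables lie in $[-2b,2b]$. If $2b|v|>l/2$, then both functions lie in $[0,2b|v|]$, and $2b|v|\le8b^2v^2/l$.

Otherwise, the map $x\mapsto e^{vx}-vx$ is Lipschitz on $[-2b,2b]$ with constant $2bv^2e^{l/2}$. The two moment generating functions therefore differ by at most $2b^2v^2e^{-l/2}\le8b^2v^2/l$. Both are at least one, so their logarithms differ by no more. $\blacksquare$

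### C.4 Proof of Lemma 4

Put $I(\lambda)=\lambda\Psi'(\lambda)-\Psi(\lambda)+2b\lambda$. This function is continuous, and $I(0)=0$.

Under the law tilted by $e^{\lambda X-\Psi(\lambda)}$, the variable $X$ has mean $\Psi'(\lambda)$ and variance at most $b^2$. It lies within $2b$ of that mean with tilted probability at least $3/4$. Undoing the tilt gives, for $\lambda>0$,
$$\mathbb P\big(X\ge\Psi'(\lambda)-2b\big)\ge\tfrac34e^{-I(\lambda)} .$$
Thus $I(\lambda)\le\ell$ implies $\Psi'(\lambda)\le q+2b$.

If $I(\bar\lambda)\le\ell$, take $\lambda=\bar\lambda$ and use $\Psi(\lambda)\le\lambda\Psi'(\lambda)$. Otherwise, take $\lambda\in(0,\bar\lambda)$ with $I(\lambda)=\ell$. Then $(\ell+\Psi(\lambda))/\lambda=\Psi'(\lambda)+2b\le q+4b$. $\blacksquare$

## D Supporting Lemmas

**Lemma 5 (Self-normalized bound; Abbasi-Yadkori et al., 2011, Theorem 1).** *For $\sigma$-sub-Gaussian noise and predictable actions, with probability at least $1-\delta$,*
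$$\|Z_t\|_{V_t^{-1}}^2\le\sigma^2\big(2\log(1/\delta)+\log\det V_t\big)\qquad\text{for all }t.$$
*For actions in the unit ball, $\log\det V_t\le d\log(1+t/d)$.*

**Lemma 6 (Elliptical potential; Abbasi-Yadkori et al., 2011, Lemma 11).** *Let $A_0\succeq I$, $\|x_i\|_2\le1$ and $A_i=A_{i-1}+x_ix_i^\top$. Then*
$$\sum_{i\le n}\|x_i\|_{A_{i-1}^{-1}}^2\le2\log\frac{\det A_n}{\det A_0}\le2d\log\Big(1+\frac1d\sum_{i\le n}\|x_i\|_{A_0^{-1}}^2\Big).$$

**Lemma 7 (Fixed-design bound; a special case of Hsu et al., 2012).** *Let $x_1,\dots,x_t$ be fixed, and let the $\varepsilon_s$ be independent and $\sigma$-sub-Gaussian. For every $\alpha\in(0,1)$,*
$$\mathbb P\Big(\|Z_t\|_{V_t^{-1}}>\sigma\big(\sqrt d+\sqrt{2\log(1/\alpha)}\big)\Big)\le\alpha .$$

**Lemma 8 (Dvoretzky–Kiefer–Wolfowitz inequality; Massart, 1990).** *Let $F_t$ be the empirical distribution function of $t$ i.i.d. variables with distribution function $F$. For every $a>0$,*
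$$\mathbb P\big(\|F_t-F\|_\infty>a\big)\le2e^{-2ta^2}.$$
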